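\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE\bf Every Compact Set of Learning Rates Is the Non-ergodic Set of a Rescorla-Wagner Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Rescorla-Wagner social model with finitely many Markovian topologies, a common learning rate in $(0,1]$, and independent fair binary stimuli. For networks with positive weights and a negative Lyapunov exponent at every rate, we determine all possible sets of rates at which the time average of the internal states diverges. They are exactly the compact subsets of $(0,1]$, and for rational data exactly the effectively closed compact subsets. Each such set occurs with independent topologies, Schur stable modes and the smallest possible Lyapunov exponent. In particular, there is a rational network that is ergodic at every computable learning rate and non-ergodic on a set of rates of measure greater than $0.99$.
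\end{abstract}

\section{Introduction}

In the Rescorla-Wagner rule \cite{RW}, an agent corrects its internal state by a fraction of its prediction error. This fraction is the learning rate. Wei, Nekouei, Wu, Cvetkovic and Johansson \cite{Wei} placed such agents on a social network whose topology follows a Markov chain. The states then keep fluctuating, and their long-run behavior is summarized by a time average.

A negative Lyapunov exponent guarantees a steady state and an ergodic theorem for bounded continuous observables \cite{BEH}. Theorem~4 of \cite{Wei} asserts that, under the same condition, the time average of the state itself converges. Its proof needs the steady state to be integrable. Since Kesten \cite{Kesten} it has been known that this can fail for random affine recursions, and Example~\ref{ex:two} shows that it can fail in this model. We ask how much of the assertion survives: for a fixed network that satisfies the Lyapunov condition at every learning rate, at which rates can ergodicity fail?

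Related results suggest a simple answer. For stochastic gradient descent on least squares with Gaussian or rotation invariant data, the tail index decreases with the step size while it exceeds one \cite{GSZ,DM}. Existence of second moments is governed by the spectral radius of a finite matrix \cite{Costa,Tai}, which gives finitely many intervals of rates. Stability can be lost and regained in temporal difference learning, again on finitely many intervals \cite{AZ}, and the switching probabilities that give first-moment stability can form a disconnected set \cite{SSM}. The closest negative result that we know is due to Kozyakin \cite{Koz90,Koz03}. It concerns worst-case switching, and shows that the stable parameters on an algebraic curve can have infinitely many components. For random switching, Morris \cite{Morris} proved that the growth rate of the first moment is continuous and computable. Kiefer \cite{Kiefer} proved that a threshold problem for a related sum of absolute values is undecidable. These results do not identify the parameter sets that can occur.

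We identify these sets for networks with positive weights, a common learning rate and independent fair binary stimuli. The non-ergodic rates form a compact subset of $(0,1]$, and \emph{every} compact subset occurs (Theorem~\ref{th:main}). For rational data, the only further restriction is that the complement can be enumerated by an algorithm. Thus ergodicity holds at small rates and persists under small changes of the rate, and no other restriction on the set of ergodic rates is valid for all such networks. This remains so if the topologies are independent, every mode is Schur stable, and the Lyapunov exponent is as small as the model allows.

The difficulty is that every matrix product contributes to a first moment, so unwanted products cannot be ignored as they can in a maximum. We need an exact formula for an infinite sum of norms. We obtain one from the fact that the distance function of $\R^3$ is biharmonic away from the origin, which lets us replace a density by point masses. Replacements of this kind go back to Wolff \cite{Wolff}, and our iteration follows the idea of the Furstenberg-Lyons-Sullivan discretization \cite{LS}. The additional task here is to generate all the masses and their positions with finitely many rational matrices.

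\subsection{Paper outline and notations}

Section~\ref{s:pre} collects facts on rational series and computability. Section~\ref{s:model} defines the networks and their non-ergodic sets. The characterization is proved in Section~\ref{s:main}, and Section~\ref{s:con} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|$ for the Euclidean norm or the length of a word. The indicator of a set $S$ is $\one_S$, that of a statement is $\one[\cdot]$, and $\one$ is the all-ones vector. We put $t_+=\max(t,0)$, $\log0=-\infty$ and $\N=\{1,2,\ldots\}$. The Laplacian on $\R^3$ is $\Delta$.

\section{Preliminaries}\label{s:pre}

\subsection{Rational series}

Let $\Gamma^*$ be the set of words over a finite alphabet $\Gamma$, with empty word $\varnothing$. A function $f:\Gamma^*\to\Q$ is a \emph{rational series} if
\[
f(w)=\lambda\mu(w)\lambda',\qquad \mu(w)=\mu(w_1)\cdots\mu(w_{|w|}),
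\]
for rational square matrices $\mu(a)$, $a\in\Gamma$, a rational row $\lambda$ and a rational column $\lambda'$. A vector- or matrix-valued series is rational if its entries are.

We use the following standard facts \cite{BR}. Indicators of regular languages, the functions $q^{|w|}$ with $q\in\Q$, and the value of a string of digits are rational series. The class is closed under $\Q$-linear combinations, pointwise products, composition with monoid morphisms, the Cauchy product
\[
(f*g)(w)=\sum_{w=w'w''}f(w')g(w''),
\]
and the star $f^\star=\sum_{j\ge0}f^{*j}$ when $f(\varnothing)=0$.

Let $w\mapsto\bar w$ be a morphism $\Gamma^*\to\Sigma^*$ that sends each letter to a letter or to $\varnothing$. If $f$ is rational, then so is
\begin{equation}\label{e:sumout}
u\longmapsto\sum_{\bar w=u}\vartheta^{|w|}f(w)
\end{equation}
for every sufficiently small rational $\vartheta>0$. Indeed, with $X=(I-\vartheta\sum_{\bar a=\varnothing}\mu(a))^{-1}$, it is represented by $\lambda X$, the matrices $\vartheta\sum_{\bar a=\sigma}\mu(a)X$ for $\sigma\in\Sigma$, and $\lambda'$.

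We call $c:\Sigma^*\to[0,\infty)$ an \emph{absolute series} if
\begin{equation}\label{e:abs}
c(u)=\sum_{\bar w=u}|f(w)|
\end{equation}
for some alphabet $\Gamma$, some such morphism and some rational series $f$. Nonnegative rational series are absolute. Absolute series are closed under sums, positive rational multiples, Cauchy products, and the star when $c(\varnothing)=0$. To see this, use disjoint alphabets, add letters $\#,\#'$ that the morphism erases, and take $\one_\#*f_1+\one_{\#'}*f_2$, $f_1*\one_\#*f_2$ and $(f*\one_\#)^\star$. In each case a word has at most one contributing factorization.

\subsection{Effectively closed sets}

A subset of $\R^d$ is \emph{effectively open} if it is the union of a recursively enumerable family of open boxes with rational vertices. Its complement is \emph{effectively closed}. By compactness, the closed rational boxes inside an effectively open set can be enumerated. A real number is \emph{computable} if some program, on each input $j$, returns a rational within $2^{-j}$ of it.

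\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich \cite{Mat}]\label{th:dprm}
For every recursively enumerable $\mathcal E\subset\Z^d$ there is an integer polynomial $g$ such that $v\in\mathcal E$ if and only if $g(v,y)=0$ for some tuple $y$ of nonnegative integers.
\end{theorem}

\section{Rescorla-Wagner Networks and Their Non-ergodic Sets}\label{s:model}

\subsection{The model}

A \emph{network} $\calN$ of $n$ agents consists of a stationary irreducible Markov chain $(i_k)$ on a finite set $\calI$ and row-stochastic $n\times n$ matrices $B_i,W_i$, $i\in\calI$. It is \emph{rational} if these matrices and the transition probabilities are rational. With a common learning rate $\alpha\in(0,1]$, the model of \cite{Wei} is
\begin{equation}\label{e:model}
x(k)=F_{i_k}x(k-1)+\alpha r(k),\quad F_i=B_i-\alpha W_i.
\end{equation}
Throughout, $x(0)\in\R^n$ is arbitrary, and the stimuli $r(k)$ are independent, uniform on $\{0,1\}^n$, and independent of the chain.

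Put $\Phi_{k,s}=F_{i_k}\cdots F_{i_{s+1}}$ and $\Phi_k=\Phi_{k,0}$. Note that $\|F_i\|\le2$. By the Furstenberg-Kesten theorem \cite{FK}, almost surely
\[
\lim_{k\to\infty}\tfrac1k\log\|\Phi_k\|=\gamma:=\inf_{k\ge1}\tfrac1k\E\log\|\Phi_k\|.
\]
The hypothesis of \cite[Theorem~4]{Wei} is that $\E\log\|\Phi_k\|<0$ for some $k$, that is, $\gamma<0$. Extend the chain and the stimuli to negative times. If $\gamma<0$, the series
\begin{equation}\label{e:steady}
x^*(k)=\alpha\sum_{s\le k}\Phi_{k,s}r(s)
\end{equation}
converges almost surely to a stationary ergodic solution of \eqref{e:model} \cite{BP}. Moreover $x(k)-x^*(k)=\Phi_k(x(0)-x^*(0))\to0$.

\subsection{The non-ergodic set}

A network is \emph{admissible} if all entries of all $B_i,W_i$ are positive and $\gamma<0$ for every $\alpha\in(0,1]$. A rate $\alpha$ is \emph{ergodic} if $\frac1k\sum_{s=1}^kx(s)$ converges almost surely in $\R^n$. The other rates form the \emph{non-ergodic set} $K(\calN)$. For an admissible network it does not depend on $x(0)$. The following two examples are computed with Lemma~\ref{lm:crit} below.

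\begin{example}
In the Friedkin-Johnsen case $B_i=W_i$ we have $\|F_i\|=1-\alpha$, so $K(\calN)$ is empty.
\end{example}

\begin{example}\label{ex:two}
Let $n=2$, $B_2=W_2=\frac12\one\one^\top$ and
\[
B_1=\frac1{10}\begin{pmatrix}9&1\\1&9\end{pmatrix},\qquad
W_1=\frac1{10}\begin{pmatrix}1&9\\9&1\end{pmatrix}.
\]
Choose the topologies independently, the first with probability $5/6$. Both modes multiply $x_1+x_2$ by $1-\alpha$. They multiply $x_1-x_2$ by $\frac45(1+\alpha)$ and by $0$, respectively. Hence $\gamma=\log(1-\alpha)$ and the network is admissible. The mean factor on $x_1-x_2$ is $\frac23(1+\alpha)$, so $K(\calN)=[\frac12,1]$.
\end{example}

\section{Characterization of the Non-ergodic Sets}\label{s:main}

Section~\ref{ss:nec} gives the necessary conditions. Sections~\ref{ss:tame} and~\ref{ss:contact} construct a sum of distances that touches a polynomial exactly on a prescribed set. Section~\ref{ss:real} turns this sum into the mean gain of a feedback loop in a network.

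\subsection{Necessary conditions}\label{ss:nec}

Let $\PP_i,\E_i$ denote conditioning on $i_0=i$, and put $a_k=\max_i\E_i\|\Phi_k\|$. By the Markov property, $a_{k+l}\le a_ka_l$. Hence $a_k<1$ for some $k$ if and only if $\sum_ka_k<\infty$. The next lemma is in the spirit of \cite{Kesten}. We include a proof because our matrices are singular and reducible.

\begin{lemma}\label{lm:crit}
Suppose $\gamma<0$.
\begin{enumerate}
\item If $\sum_ka_k<\infty$, then $x^*(0)$ is integrable and the time average converges almost surely to $\E x^*(0)$.
\item Otherwise, $x^*(0)$ is not integrable and the time average is almost surely unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{e:steady} and Birkhoff's theorem. For part 2 it suffices, again by Birkhoff's theorem, to show that $\limsup_k\|x(k)\|/k=\infty$ almost surely.

For $t\ge2$ let $\tau$ be the first $k$ with $\|\Phi_k\|>t$. Since $\|\Phi_{\tau\wedge k}\|\le2t$ and $\Phi_k\to0$,
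\[
\lim_{k\to\infty}\E_i\|\Phi_{\tau\wedge k}\|\le2t\,\PP_i(\tau<\infty).
\]
Suppose the right side is below $1$ for every $i$. Then $q=\max_i\E_i\|\Phi_{\tau\wedge k}\|<1$ for some $k$. The strong Markov property gives $a_j\le q\max_{j-k\le l<j}a_l$ for $j\ge k$, so $a_j\to0$, a contradiction. Therefore $\max_i\PP_i(\tau<\infty)\ge1/(2t)$.

By Fatou's lemma, $\max_i\E_i\log\|\Phi_k\|<0$ for some $k$. Since $\Phi_k$ takes finitely many values, $\max_i\E_i\|\Phi_k\|^\delta<1$ for a small $\delta>0$. It follows that
\[
\PP_i(l<\tau<\infty)\le\sum_{j>l}\E_i\|\Phi_j\|^\delta
\]
decays exponentially in $l$, uniformly in $t$. Hence $\max_i\PP_i(\tau\le C\log t)\ge1/(4t)$, with $C$ independent of $t$.

Fix $R\ge1$ and a large integer $C_R$. Divide $(2^j,2^{j+1}]$ into blocks of $C_Rj$ consecutive times, discarding the remainder, and take $t=R2^j$. Condition on the history before a block. By irreducibility and the last estimate, with probability at least $c/t$ the block contains times $s<k$ with $\|\Phi_{k,s}\|>t$. Here $c>0$ is a constant. Using only the topologies in the block, select such a pair and a column $h$ of $\Phi_{k,s}$ with norm above $t/n$. Flipping the fair bit $r_h(s)$ moves $x(k)$ by more than $\alpha t/n$. So, with conditional probability at least $c/(2t)$, the block contains a time $k$ with
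\[
\|x(k)\|\ge\frac{\alpha t}{2n}\ge\frac{\alpha Rk}{4n}.
\]
The sum of these probabilities over all blocks diverges like $\sum_j1/j$. By L\'evy's conditional Borel-Cantelli lemma, there are almost surely infinitely many such $k$. As $R$ is arbitrary, the claim follows.
\end{proof}

\begin{proposition}\label{pr:nec}
If $\calN$ is admissible, then $K(\calN)$ is compact. If $\calN$ is also rational, then $K(\calN)$ is effectively closed.
\end{proposition}

\begin{proof}
Let $\osc x=\max_hx_h-\min_hx_h$. Since the $B_i$ are positive, $\osc(B_ix)\le q\osc x$ for some rational $q<1$. Using also $F_i\one=(1-\alpha)\one$, we get
\begin{align*}
\osc(F_ix)&\le(q+\alpha)\osc x,\\
\|F_ix\|&\le(1-\alpha)\|x\|+2\osc x.
\end{align*}
Thus $a_k\to0$ if $0<\alpha<1-q$. By Lemma~\ref{lm:crit},
\[
K(\calN)=\{\alpha\in[1-q,1]:a_k(\alpha)\ge1\text{ for all }k\}.
\]
Each $a_k$ is built from polynomials in $\alpha$ by sums, absolute values and maxima, so this set is closed. For rational data these expressions are computable from $k$, so the complement is effectively open.
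\end{proof}

\subsection{Densities generated by rational series}\label{ss:tame}

Let $Q=[-1,1)^3$ and $\Sigma=\{-1,1\}^3$. Put $T_\sigma z=(z+\sigma)/2$ and $T_u=T_{u_1}\circ\cdots\circ T_{u_{|u|}}$. Then
\[
T_uz=(z+\nu_u)/N_u,\qquad N_u=2^{|u|},
\]
where $\nu_\varnothing=0$ and $\nu_{u\sigma}=2\nu_u+\sigma$. The series $N_u$, $1/N_u$ and $\nu_u$ are rational, and $\|\nu_u\|\le N_u-1$. The cubes $Q_u=T_uQ$ with $|u|=l$ partition $Q$.

A function $e$ on $\Sigma^*$ \emph{decays} if $|e(u)|\le C\vartheta^{|u|}$ for some $C$ and $0<\vartheta<1$, which we always take rational. In this case put
\[
\widehat e=\sum_ue(u)\one_{Q_u}.
\]
Cauchy products preserve decay, and
\[
\widehat{e*s}=\sum_ue(u)\,\widehat s\circ T_u^{-1}.
\]
A function $\varphi$ on $\R^3$ is \emph{tame} if each of $\varphi$ and $-\varphi$ has the form $\widehat c-\widehat b$, with $c$ a decaying absolute series and $b$ a decaying rational series. Tame functions vanish outside $Q$ and form a vector space over $\Q$.

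For a rational polynomial $p$ and a word $v$, define
\begin{equation}\label{e:poly}
s(v)=p(T_v0),\quad s(u\sigma)=p(T_{u\sigma}0)-p(T_u0)
\end{equation}
for $u\in v\Sigma^*$, and $s=0$ elsewhere. This is a decaying rational series with $\widehat s=p\one_{Q_v}$. So $p\one_{Q_v}$ is tame. The next lemma allows us to place such pieces on cubes selected by a Diophantine equation.

\begin{lemma}\label{lm:gate}
Let $g(M,N,\nu,y)$ be an integer polynomial, where $\nu$ has three components and $y$ has $m$. There is $D_0$, depending only on $g$, with the following property. For an integer $D\ge D_0$ and a rational polynomial $h$, let
\[
e(u)=\sum_{M,y}M^{-D}\,h\Big(\frac1{N_u},\frac{\nu_u}{N_u},\frac yM\Big),
\]
summed over $M\in\{2N_u,4N_u,8N_u,\ldots\}$ and $y\in\{0,\ldots,M-1\}^m$ with $g(M,N_u,\nu_u,y)=0$. Then
\[
\sum_ue(u)\,(p\one_{Q_v})\circ T_u^{-1}
\]
is tame for every rational polynomial $p$ and every word $v$.
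\end{lemma}

\begin{proof}
By scaling, assume $|h|\le1$ on $[-1,1]^{4+m}$. Consider all triples $(u,M,y)$ in the stated ranges, whether or not $g=0$. Encode a triple by a word $w$ of length $\log_2M$. Its $j$th letter lists the $j$th binary digits of $y_1,\ldots,y_m$ and, if $j\le|u|$, the letter $u_j$. These words form a regular language, and $u=\bar w$ for the evident morphism. The values of $M$, $g$ and $h$ are rational series in $w$.

Choose $d\in\N$ such that $|g|\le R:=M^d$ for all triples. For an integer $g$ with $|g|\le R$,
\begin{align*}
\sum_{t=-R}^R|g-t|&=g^2+R^2+R,\\
\tfrac12|g-1|+\tfrac12|g+1|-|g|&=\one[g=0].
\end{align*}
Consequently
\begin{multline}\label{e:gate}
g^2+R^2+R+h\one[g=0]=(1-h)|g|\\
+\sum_{t=1}^R\Big(1+\frac h2\one[t=1]\Big)\big(|g-t|+|g+t|\big).
\end{multline}
Multiply by $M^{-D}$ and sum over $M$ and $y$. The left side becomes $b+e$, where
\[
b(u)=\sum_{M,y}M^{-D}(g^2+R^2+R).
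\]
For large $D$, the series $b$ is rational by \eqref{e:sumout} with $\vartheta=2^{-D}$. It decays if $D>m+2d$. Neither condition involves $h$.

All coefficients on the right of \eqref{e:gate} are nonnegative. Encode $t-1$ by attaching one digit in base $2^d$ to each letter. Then $t$ and $\one[t=1]$ are rational series, so $c_+=b+e$ is an absolute series. Replacing $h$ by $-h$ shows that $c_-=b-e$ is absolute too. Both are at most $2b$, so they decay.

Finally, take $s$ from \eqref{e:poly}, with $|s(u)|\le C\vartheta^{|u|}$. The series $s_\pm(u)=(C\vartheta^{|u|}\pm s(u))/2$ are nonnegative, rational and decaying, and
\[
\pm e*s=c_\pm*s_++c_\mp*s_--b*(s_++s_-).
\]
Hence $\widehat{e*s}$ is tame.
\end{proof}

\begin{lemma}\label{lm:examples}
\begin{enumerate}
\item The function $\beta_D(z)=(1-4|z|^2)_+^D$ is tame for all large integers $D$.
\item If $\calU\subset(-1,1)^3$ is effectively open, there is a nonnegative $\psi\in C^4(\R^3)$ with $\{\psi>0\}=\calU$ such that $\Delta^2\psi$ is tame.
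\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $q(z)=1-4|z|^2$, and write $N,\nu$ for $N_u,\nu_u$. The values of $N^2q$ at the centers of $Q_u$ and $Q_{u\sigma}$ are the integers
\[
j=N^2-4|\nu|^2,\qquad j_\sigma=N^2-|2\nu+\sigma|^2.
\]
They satisfy $|j-j_\sigma|=|4\nu\cdot\sigma+3|<16N$. Follow the sign of $q$ along the centers of the cubes that contain a given point. As $q(0)>0$, telescoping gives
\begin{multline*}
\beta_D=q^D\one_Q+\sum_{\sigma}\sum_u\one[j_\sigma>0\ge j]\,q^D\one_{Q_{u\sigma}}\\
-\sum_{\sigma}\sum_u\one[j>0\ge j_\sigma]\,q^D\one_{Q_{u\sigma}}.
\end{multline*}
The two indicators count the zeros $(M,y_1,y_2)$, in the ranges of Lemma~\ref{lm:gate}, of
\begin{gather*}
(M-16N)^2+(j+y_1)^2+(j_\sigma-y_2-1)^2,\\
(M-16N)^2+(j-y_1-1)^2+(j_\sigma+y_2)^2,
\end{gather*}
respectively. These polynomials do not depend on $D$. At such a zero,
\[
q(T_u\zeta)=\frac{16}{M}\Big(\frac jN-8\,\zeta\cdot\frac\nu N-\frac{4|\zeta|^2}N\Big),
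\]
where $j/N$ equals $-16y_1/M$ or $16y_1/M+1/N$, respectively. Expand the $D$th power in monomials of $\zeta$. Each of the sixteen sums over $u$ becomes a finite sum of functions covered by Lemma~\ref{lm:gate}, with $v=\sigma$.

2) Let $\mathcal E$ be the set of pairs $(N,v)$ with $N\in\{2,4,8,\ldots\}$, $v\in(2\Z)^3$ and $(v+[-2,2]^3)/N\subset\calU$. It is recursively enumerable, and the interiors of these cubes cover $\calU$. Let $g(N,v,y)$, with $m$ variables $y$, be given by Theorem~\ref{th:dprm}. For a large $D>m$ put
\[
\epsilon(N,v)=\sum_{M,y}M^{-D}\one[g(N,v,y)=0],
\]
summed over $M=2N,4N,8N,\ldots$ and $y\in\{0,\ldots,M-1\}^m$. Then $\epsilon(N,v)\le1/N$, and it is positive exactly on $\mathcal E$. With $\omega(z)=\prod_{l=1}^3(4-z_l^2)_+^5$, define
\[
\psi(z)=\sum_{(N,v)\in\mathcal E}\epsilon(N,v)N^{-4}\omega(Nz-v).
\]
For each $N$ at most eight terms are nonzero at a point. So the series converges in $C^4$, and $\{\psi>0\}=\calU$. On $Q$, the function $(\Delta^2\omega)(\zeta-\sigma)$ is a rational polynomial $p_\sigma(\zeta)$, and
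\[
\Delta^2\psi=\sum_\sigma\sum_u\epsilon(N_u,\nu_u+\sigma)\,(p_\sigma\one_Q)\circ T_u^{-1}.
\]
This is tame by Lemma~\ref{lm:gate}, applied to the eight polynomials $g(N,\nu+\sigma,y)$.
\end{proof}

\begin{lemma}\label{lm:pos}
If $\varphi$ is tame and $\inf_Q\varphi>0$, then $\varphi=\widehat c$ for a decaying absolute series $c$ with $c(\varnothing)=0$.
\end{lemma}

\begin{proof}
Write $\varphi=\widehat{c_0}-\widehat b$, where $c_0$ has the form \eqref{e:abs} and $c_0(u),|b(u)|\le C\vartheta^{|u|}$. Obtain $c_1$ from $c_0$ by deleting finitely many words $w$ in \eqref{e:abs}, and put
\[
c_2(u)=\one[|u|>l]\,\big(C\vartheta^{|u|}-b(u)\big).
\]
Both series are absolute. Choose $l$ large, and then delete enough words with $|\bar w|\le l$, so that $\sup(\widehat{c_1}+\widehat{c_2})<\inf_Q\varphi$. The remainder $\varphi-\widehat{c_1}-\widehat{c_2}$ is positive on $Q$ and equals
\[
\widehat{c_0-c_1}-\sum_{|u|\le l}b(u)\one_{Q_u}-\frac{C\vartheta^{l+1}}{1-\vartheta}\one_Q.
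\]
It is a rational constant on each cube of level $l$. Hence it is $\widehat{c_3}$ for a nonnegative rational series $c_3$ of finite support. Take $c=(c_1+c_2+c_3)*\one_\Sigma$, which replaces each cube by its eight children.
\end{proof}

\subsection{Sums of distances with a prescribed contact set}\label{ss:contact}

Let $\Pi=\R^2\times\{0\}$. A function $\Psi$ on $\Pi$ is a \emph{distance sum} if
\begin{equation}\label{e:dist}
\Psi(\xi)=\sum_{w\in\Gamma^*}|f_0(w)\xi-f_1(w)|
\end{equation}
for absolutely summable rational series $f_0:\Gamma^*\to\Q$ and $f_1:\Gamma^*\to\Q^3$. Distance sums are closed under addition, by marking the words of each summand with a new letter. If $\Psi$ is a distance sum, then so is $\sum_{j\ge1}4^{-j}\Psi(4^{-j}\xi)$: give the word $\#^jw$ the values $16^{-j}f_0(w)$ and $4^{-j}f_1(w)$.

For an integrable $\varphi$ of bounded support, define
\[
V[\varphi](\xi)=\frac1\pi\int_{\R^3}|\xi-z|\,\varphi(z)\,dz.
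\]
Since $\Delta|z|=2/|z|$ and $\Delta(1/|z|)=-4\pi\delta_0$,
\begin{equation}\label{e:bih}
V[\Delta^2\psi]=-8\psi
\end{equation}
for compactly supported $\psi\in C^4$. If $|\xi|=\varrho$, the mean of $|\xi-z|$ over the sphere $|z|=t$ is
\begin{equation}\label{e:shell}
\frac{(\varrho+t)^3-|\varrho-t|^3}{6\varrho t}
=t+\frac{\varrho^2}{3t}-\frac{(\varrho-t)_+^3}{3\varrho t}.
\end{equation}
For $t\le\varrho$ this equals $\varrho+t^2/(3\varrho)$.

\begin{lemma}\label{lm:quad}
If $\varphi$ is tame and $\inf_Q\varphi>0$, then the restriction of $V[\varphi]$ to $\Pi$ is a distance sum.
\end{lemma}

In other words, as seen from the plane $\Pi$, the density can be replaced without error by positive point masses generated by finitely many rational matrices.

\begin{proof}
We write radial functions as functions of $t=|z|$. Fix a large $D$ and let
\[
\eta=\tfrac12(\beta_{D+1}-\kappa\beta_D),
\]
where $\kappa\in(0,1)$ is the rational number with $\int_0^{1/2}t^4\eta\,dt=0$. Then $\eta$ is tame and $|\eta|\le\frac12$. It changes sign once, from positive to negative, at some $t_0$. Hence $\int_0^{1/2}t^2(t_0^2-t^2)\eta\,dt>0$, so the rational number $\kappa_0=4\int_0^{1/2}t^2\eta\,dt$ is positive. By \eqref{e:shell},
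\begin{equation}\label{e:mean}
V[\eta](\xi)=\kappa_0|\xi|\qquad\text{for }|\xi|\ge\tfrac12.
\end{equation}

Lemma~\ref{lm:pos}, applied to $\one_Q-\eta$, gives an absolute series $c$ with $c(\varnothing)=0$ and
\[
\one_Q=\eta+\sum_uc(u)\,\one_Q\circ T_u^{-1}.
\]
Integration gives $\sum_uc(u)N_u^{-3}=1-\pi\kappa_0/8<1$. So we may iterate the identity in $L^1$, and obtain $\one_Q=\sum_uc^\star(u)\,\eta\circ T_u^{-1}$. By Lemma~\ref{lm:pos} again, $\varphi=\widehat{c'}$ with $c'(\varnothing)=0$. The absolute series $c''=c'*c^\star$ then satisfies $c''(\varnothing)=0$ and
\[
\varphi=\sum_uc''(u)\,\eta\circ T_u^{-1},\qquad\sum_uc''(u)N_u^{-3}<\infty.
\]

If $u\ne\varnothing$, the third coordinate of $\nu_u$ is odd. Thus $|T_u^{-1}\xi|=|N_u\xi-\nu_u|\ge1$ for all $\xi\in\Pi$. A change of variables and \eqref{e:mean} give
\[
V[\varphi](\xi)=\kappa_0\sum_uc''(u)N_u^{-3}\Big|\xi-\frac{\nu_u}{N_u}\Big|,\qquad\xi\in\Pi.
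\]
Write $c''$ as in \eqref{e:abs}. Then \eqref{e:dist} holds with $f_0(w)=\kappa_0f(w)N_{\bar w}^{-3}$ and $f_1(w)=f_0(w)\nu_{\bar w}/N_{\bar w}$.
\end{proof}

\begin{proposition}\label{pr:contact}
Let $S\subset\{\xi\in\Pi:|\xi|\le\frac12\}$ be effectively closed. There are a distance sum $\Psi$ and a nonconstant even rational polynomial $P$, with positive leading coefficient, such that
\[
\Psi(\xi)\le P(|\xi|)\qquad\text{for all }\xi\in\Pi,
\]
with equality if and only if $\xi\in S$.
\end{proposition}

\begin{proof}
Fix a large odd $D$ and write $\beta=\beta_D$. Take $\psi$ from Lemma~\ref{lm:examples} for $\calU=(-1,1)^3\setminus S$. With $\delta=4^{-D-5}$ and a small rational $\delta'>0$, put
\begin{align*}
\varphi_0&=\beta+\delta\one_Q+\delta'\Delta^2\psi,\\
\varphi_1&=\beta+\delta\one_Q-4^5\delta\one_{Q/4}.
\end{align*}
The cube $Q/4$ is a union of cubes of level three, and $\beta\ge4^{-D}$ on it. So both functions are tame and have positive infimum on $Q$. By Lemma~\ref{lm:quad},
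\[
\Psi(\xi)=V[\varphi_0](\xi)+\sum_{j\ge1}4^{-j}V[\varphi_1](4^{-j}\xi)
\]
is a distance sum. Since $V[\one_{Q/4}](\xi)=4^{-4}V[\one_Q](4\xi)$, the contributions of the cubes telescope to zero. By \eqref{e:bih},
\begin{equation}\label{e:Psi}
\Psi(\xi)=\sum_{j\ge0}4^{-j}V[\beta](4^{-j}\xi)-8\delta'\psi(\xi).
\end{equation}

For $|\xi|=\varrho$, formula \eqref{e:shell} gives
\begin{multline*}
V[\beta](\xi)=4\int_0^{1/2}\Big(t^3+\frac{\varrho^2t}3\Big)(1-4t^2)^D\,dt\\
-\frac4{3\varrho}\int_0^\varrho t(\varrho-t)^3(1-4t^2)_+^D\,dt,
\end{multline*}
where the last term is zero at $\varrho=0$. Let $P_0(\varrho)$ be the same expression with $(1-4t^2)^D$ in place of $(1-4t^2)_+^D$. It is an even rational polynomial of degree $2D+4$. As $D$ is odd, its leading coefficient is positive, and $P_0(\varrho)>V[\beta](\xi)$ for $\varrho>\frac12$. The two are equal for $\varrho\le\frac12$.

Put $P(\varrho)=\sum_{j\ge0}4^{-j}P_0(4^{-j}\varrho)$. This multiplies each coefficient of $P_0$ by a positive rational. By \eqref{e:Psi}, $P(|\xi|)-\Psi(\xi)$ is a sum of nonnegative terms. They all vanish exactly when $|\xi|\le\frac12$ and $\psi(\xi)=0$, that is, when $\xi\in S$.
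\end{proof}

We shall apply the proposition to a single universal set, so that the matrices it produces do not depend on the set of rates. We identify $\Pi$ with $\R^2$.

\begin{lemma}\label{lm:univ}
There is an effectively closed $S\subset[0,\frac14]\times[-\frac14,\frac14]$ such that every closed subset of $[0,\frac14]$ is a section $S_\theta=\{t:(t,\theta)\in S\}$ with $|\theta|\le\frac14$. For an effectively closed subset, $\theta$ can be taken rational.
\end{lemma}

\begin{proof}
List the rational open intervals effectively as $I_1,I_2,\ldots$, and the recursively enumerable subsets of $\N$ as $\calZ_1,\calZ_2,\ldots$. For $\calZ\subset\N$ put $\theta_\calZ=\sum_{j\in\calZ}5^{-j}$. Let $\Theta_j$ be the union of the open intervals of radius $5^{-j}/2$ around the points $\theta_\calZ$ with $\max\calZ=j$. Since $\sum_{l>j}5^{-l}=5^{-j}/4$, for every $\calZ$ we have $\theta_\calZ\in\Theta_j$ if and only if $j\in\calZ$.

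Let $\Theta'_l$ be the open interval of radius $5^{-l}/2$ around $-5^{-l}$. These intervals are disjoint and lie in $(-\infty,0)$, while $\Theta_j\subset(0,\infty)$. Obtain $S$ from the rectangle by removing all $I_j\times\Theta_j$, and all $I_j\times\Theta'_l$ with $j\in\calZ_l$. Its section at $\theta_\calZ$ is $[0,\frac14]\setminus\bigcup_{j\in\calZ}I_j$, and its section at $-5^{-l}$ is $[0,\frac14]\setminus\bigcup_{j\in\calZ_l}I_j$.
\end{proof}

\subsection{Realization by a network}\label{ss:real}

\begin{theorem}\label{th:main}
Consider model \eqref{e:model} with independent fair binary stimuli, and let $K\subset(0,1]$.
\begin{enumerate}
\item $K$ is the non-ergodic set of an admissible network if and only if $K$ is compact.
\item $K$ is the non-ergodic set of a rational admissible network if and only if $K$ is compact and effectively closed.
\end{enumerate}
In both cases the network can be chosen with i.i.d.\ topologies and such that, for every $\alpha\in(0,1]$, each $F_i$ is Schur stable, $\gamma=\log(1-\alpha)$, and $\E\|x^*(0)\|^s<\infty$ for $0<s<1$. The number of topologies is an absolute constant. For each $a\in(0,1)$, one number of agents serves for all such $K\subset[a,1]$.
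\end{theorem}

By Lemma~\ref{lm:crit}, the time average of this network is almost surely unbounded for $\alpha\in K$. At every other rate it converges almost surely to the stationary mean.

\begin{proof}
Necessity is Proposition~\ref{pr:nec}. For sufficiency, fix $S$ from Lemma~\ref{lm:univ}, and fix $\Psi,f_0,f_1,P$ from Proposition~\ref{pr:contact} for this $S$.

\emph{Step 1: small matrices that generate $\Psi$.}
Identify $\R^4$ with the quaternions and $\R^3$ with the imaginary quaternions, so that $|\xi Y|=|\xi||Y|$. For $X=(X_0,X_1,X_2)\in(\R^4)^3$ define
\[
G(w)X=f_0(w)X_1-f_1(w)X_0,\qquad G(\#)X=X_2,
\]
where $\#$ is a new letter. Put $G=0$ on the other words that contain $\#$. Then $G$ is an absolutely summable rational series of $4\times12$ matrices.

Take a rational representation $G(w)=\lambda\mu(w)\lambda'$ of minimal dimension $d$. By minimality, the rows of the matrices $\lambda\mu(w)$ span $\Q^d$, and so do the columns of the matrices $\mu(w)\lambda'$. Thus each entry of $\mu(w)$ is a fixed linear combination of entries of $G(w'ww'')$, for finitely many fixed $w',w''$. It follows that $\sum_w\|\mu(w)\|<\infty$; compare \cite{BD}. Choose $l_0\ge1$ with $\sum_{|w|=l_0}\|\mu(w)\|<\frac14$.

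Let $\calI_c$ consist of a symbol $0$ and the words of length $l_0$. Let $\calI_o$ consist of the shorter words, and put $\calI=\calI_c\cup\calI_o$. For $(X,z)\in\R^{12}\oplus\R^d$ and a small rational $\varepsilon>0$, define
\begin{align*}
JX&=(\varepsilon^{-2}X,0),\\
U_0(X,z)&=(0,\varepsilon\lambda'X),\\
U_w(X,z)&=(0,\mu(w)z),&&|w|=l_0,\\
O_w(X,z)&=\varepsilon\lambda\mu(w)z,&&|w|<l_0.
\end{align*}
Put $U_i=0$ for $i\in\calI_o$ and $O_i=0$ for $i\in\calI_c$. Then $O_iJ=0$ for all $i$. Every word factors uniquely as a word shorter than $l_0$ followed by blocks of length $l_0$. Therefore
\begin{equation}\label{e:paths}
\sum|O_iU_{j_l}\cdots U_{j_1}JX|=\sum_w|G(w)X|,
\end{equation}
where the left sum is over $l\ge0$, $j_1,\ldots,j_l\in\calI_c$ and $i\in\calI_o$.

For small $\varepsilon$ we have $\sum_i(\|U_i\|+\|O_i\|)<\frac12$. So there are positive rationals $p_i\ge2(\|U_i\|+\|O_i\|)$ with $\sum_ip_i=1$. The topologies will be i.i.d.\ with this law. Nothing so far depends on $K$ or $a$.

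\emph{Step 2: inserting the learning rate.}
Choose $\Lambda\in\N$ such that
\[
P(\varrho)=\max_{[0,\varrho]}P\ge32\varrho\|J\|\qquad\text{for all }\varrho\ge\Lambda.
\]
Let $K\subset[a,1]$ be compact. Choose an odd $l_1$ so large that $t(\alpha)=\Lambda(1-\alpha)^{l_1}$ satisfies $t(a)\le\frac14$. By Lemma~\ref{lm:univ} there is $\theta$ with $S_\theta=t(K)$. The map $t$ is a decreasing bijection of $\R$ that sends rational intervals to rational intervals. Hence $\theta$ can be taken rational if $K$ is effectively closed.

Put $\xi(\alpha)=(t(\alpha),\theta,0)$ and $c=1/P(|\xi(0)|)$. For $\alpha\in[0,1]$ we have $|\xi(\alpha)|\le|\xi(0)|$, so $cP(|\xi(\alpha)|)\le1$. Define a matrix $H(\alpha)$ by
\[
H(\alpha)Y=J\big(cY,\;c\,\xi(\alpha)Y,\;(1-cP(|\xi(\alpha)|))Y\big).
\]
Since $P$ is even, $H(\alpha)=\sum_jH_j\alpha^j$ is a polynomial. Its degree and coefficients are bounded uniformly in $|\theta|\le\frac14$, and it is rational if $\theta$ is. Also
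\[
\|H_0\|\le2c\,|\xi(0)|\,\|J\|\le\tfrac1{16}.
\]

For $L\ge\deg H$ and $\sigma\in\{-1,1\}^L$, let $\chi_j(\sigma)$ be the average of the $\binom Lj$ products of $j$ distinct coordinates of $\sigma$. Put $H^\sigma=2^{-L}\sum_j\chi_j(\sigma)H_j$. The products are orthonormal for the uniform law on $\{-1,1\}^L$. This gives
\begin{equation}\label{e:H}
H(\alpha)=\sum_\sigma H^\sigma\prod_{l=1}^L(1+\sigma_l\alpha)
\end{equation}
and, by the Cauchy-Schwarz inequality,
\[
\sum_\sigma\|H^\sigma\|\le\sum_j\binom Lj^{-1/2}\|H_j\|.
\]
Fix $L$, depending only on $a$, so that this is at most $\frac18$. Let $\kappa=1-1/(2L)$, so that $\kappa^L\ge\frac12$.

\emph{Step 3: the network.}
We first define a linear system with signed coefficients. Its state $y$ consists of a memory $\zeta\in\R^{12+d}$ and a vector $y_\sigma\in\R^4$ for each string $\sigma$ of at most $L$ signs. These strings form a binary tree with root $\varnothing$. In mode $i$ the simultaneous update is
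\begin{equation}\label{e:signed}
\begin{aligned}
y_\varnothing&\leftarrow p_i^{-1}O_i\zeta,\\
y_{(\sigma,\pm1)}&\leftarrow\kappa(1\pm\alpha)y_\sigma,\qquad|\sigma|<L,\\
\zeta&\leftarrow p_i^{-1}U_i\zeta+\kappa^{-L}\sum_{|\sigma|=L}H^\sigma y_\sigma.
\end{aligned}
\end{equation}
This has the form $y\leftarrow(C_i-\alpha E)y$, with $C_i$ and $E$ independent of $\alpha$. Consider the entrywise maximum of the absolute values of $C_i$ and $E$. Its row sums are at most $\frac12$, $\kappa$ and $\frac34$ for the three lines of \eqref{e:signed}. Add a positive constant to each row to make it a row-stochastic matrix $Z_i$.

We now represent each signed coordinate by a pair of agents, as in the lifting of antagonistic opinion dynamics \cite{Hen}:
\begin{align*}
B_i&=\frac12\begin{pmatrix}Z_i+C_i&Z_i-C_i\\Z_i-C_i&Z_i+C_i\end{pmatrix},\\
W_i&=\frac12\begin{pmatrix}Z_i+E&Z_i-E\\Z_i-E&Z_i+E\end{pmatrix}.
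\end{align*}
These matrices are positive and row-stochastic, and they are rational if $\theta$ is. Their size depends only on $a$. In the coordinates given by the sum and the difference of the two halves of the state,
\begin{equation}\label{e:blocks}
F_i=\operatorname{diag}\big((1-\alpha)Z_i,\;C_i-\alpha E\big).
\end{equation}
A product of $k$ first blocks has norm $(1-\alpha)^k$. It remains to study \eqref{e:signed}.

\emph{Step 4: the mean gain.}
Start \eqref{e:signed} with $Y$ at the root and zero elsewhere. By \eqref{e:H}, after $L+1$ steps the memory is $H(\alpha)Y$ and all other coordinates vanish, whatever the modes were. The state stays in the memory until the next mode from $\calI_o$. It then consists of a vector $Y'$ at the root. Call this a \emph{round}.

If the modes in the memory phase are $j_1,\ldots,j_l,i$, then
\[
Y'=\frac{O_iU_{j_l}\cdots U_{j_1}H(\alpha)Y}{p_ip_{j_l}\cdots p_{j_1}}.
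\]
The denominator is the probability of this sequence. By \eqref{e:paths} and \eqref{e:dist}, $\E|Y'|=m(\alpha)|Y|$, where
\begin{equation}\label{e:gain}
m(\alpha)=c\,\Psi(\xi(\alpha))+1-cP(|\xi(\alpha)|).
\end{equation}
By Proposition~\ref{pr:contact}, $m(\alpha)\le1$. Equality holds exactly when $t(\alpha)\in S_\theta$, that is, when $\alpha\in K$.

Let $Y_j$ be the root vector after $j$ rounds. The modes in different rounds are independent, so $\E|Y_j|=m(\alpha)^j|Y|$. Since $\|U_i\|/p_i\le\frac12$, the sum of $\|y(k)\|$ over the round that starts from $Y_j$ lies between $|Y_j|/2$ and $C|Y_j|$, for a deterministic $C$. Thus, for $Y\ne0$,
\[
\sum_k\E\|y(k)\|<\infty\quad\Longleftrightarrow\quad m(\alpha)<1.
\]
Any other coordinate vector passes in the same way through the memory to the root, with a bounded sum of norms on the way. By \eqref{e:blocks}, we conclude that $\sum_ka_k<\infty$ if and only if $\alpha\notin K$.

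\emph{Step 5: the remaining properties.}
For $i\in\calI_c$, the matrix $C_i-\alpha E$ is block triangular, with diagonal blocks $0$ and $U_i/p_i$. For $i\in\calI_o$ it is nilpotent: repeating mode $i$ brings every coordinate vector to the root, and the next round returns $p_i^{-1}O_iH(\alpha)Y=0$. Hence every $F_i$ is Schur stable.

Almost surely a mode from $\calI_o$ occurs in arbitrarily long runs. So the second block of $\Phi_k$ is eventually zero, and $\gamma=\log(1-\alpha)$. The network is therefore admissible, and Step 4 and Lemma~\ref{lm:crit} give $K(\calN)=K$.

Finally, fix $0<s<1$ and $i\in\calI_o$. We have $Y'=0$ with probability at least $p_i$, so H\"older's inequality gives
\[
\E|Y'|^s\le(1-p_i)^{1-s}|Y|^s.
\]
The argument of Step 4, applied to $s$th powers, yields $\sum_k\E\|\Phi_k\|^s<\infty$. By \eqref{e:steady}, $\E\|x^*(0)\|^s<\infty$.
\end{proof}

\begin{corollary}
Each of the following holds for some rational network with the additional properties in Theorem~\ref{th:main}.
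\begin{enumerate}
\item The non-ergodic set is the middle-thirds Cantor set of the interval $[\frac12,1]$.
\item For a prescribed $\varepsilon>0$, the non-ergodic set has measure greater than $1-\varepsilon$, and yet every computable rate is ergodic.
\item No algorithm decides whether a given rational rate is ergodic.
\end{enumerate}
\end{corollary}

\begin{proof}
The set in 1) is effectively closed. For 2) we use the classical singular covering of the computable reals \cite{KL}. Fix $l\in\N$ with $2^{2-l}<\varepsilon$. Whenever the $j$th program, $j\ge1$, halts on input $j+l$ with a rational output, enumerate the open interval of radius $2^{1-j-l}$ around that output. The union has measure at most $2^{2-l}$ and contains every computable real, including $0$. Let $K$ be its complement in $[0,1]$. For 3), let $K$ consist of $\frac12$ and the points $\frac12+2^{-j}$ for which the $j$th program does not halt on the empty input. This set is compact and effectively closed.
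\end{proof}

\begin{remark}
Every network has $F_i\one=(1-\alpha)\one$, and hence $\gamma\ge\log(1-\alpha)$. The networks of Theorem~\ref{th:main} attain this bound at every rate. So no stronger requirement on the Lyapunov exponent can replace the integrability hypothesis needed in \cite[Theorem~4]{Wei}, even together with Schur stability of all modes. In these networks the time average of $\|x(k)\|^s$ converges at every rate for each $0<s<1$, by Birkhoff's theorem and $x(k)-x^*(k)\to0$. The failure occurs exactly at the first power.
\end{remark}

\begin{remark}
The constructed networks are very large and exactly tuned: the mean gain \eqref{e:gain} equals one throughout $K$. The theorem describes what the model permits. It makes no claim about small or generic networks.
\end{remark}

\section{Conclusion}\label{s:con}

For admissible Rescorla-Wagner networks with a common learning rate and independent fair binary stimuli, we have shown that the non-ergodic sets are exactly the compact subsets of $(0,1]$. For rational networks they are exactly the effectively closed ones. The main tool is an exact representation of certain potentials in $\R^3$ by sums of distances generated by finitely many matrices. We do not know how few agents suffice for a Cantor set of non-ergodic rates, or whether the characterization persists when all modes are required to be invertible.

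\end{document}
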